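# The Value of a Random Bit in Heavy-Tailed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a few random bits are worth in the heavy-tailed linear bandit of Medina and Yang, whose noise is a martingale difference sequence with a bounded moment of order $1+\epsilon$. Suppose that the learner draws one of $N$ deterministic algorithms, or seeds, independently of the noise. We show that in any fixed dimension $n\ge2$ the minimax regret is $\widetilde\Theta\big(\sqrt T+(T/N)^{\frac1{1+\epsilon}}\big)$. Each random bit therefore halves the horizon in the heavy-tail term, and $\frac{1-\epsilon}2\log_2T$ bits remove that term. The upper bound rests on an exact result about regression. There are $N$ deterministic adaptive designs such that, for every parameter and every noise sequence with enough bounded entries, all but one attain the parametric rate up to logarithms.

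## 1. Introduction

Randomization is indispensable in adversarial bandits, but in stochastic bandits the optimal rates are usually reached without it. The study of heavy-tailed losses began with such deterministic algorithms. (Bubeck et al., 2013) combined confidence bounds with robust mean estimators for finitely many arms, and (Medina and Yang, 2016) carried this approach over to linear bandits.

The resulting rates have since been sharpened. For $\epsilon\in(0,1]$, (Shao et al., 2018) obtained regret $\widetilde O(nT^{\frac1{1+\epsilon}})$ and showed that the exponent of $T$ is optimal. (Tajdini et al., 2025) reduced the dependence on the dimension to $n^{\frac{1+3\epsilon}{2(1+\epsilon)}}$. Regret of order $\sqrt T$ is known when the noise is symmetric (Zhong et al., 2021).

One feature of the original formulation has received little attention. In (Medina and Yang, 2016) the filtration is generated by the noise alone, and the learner is required to be deterministic. The action is then a function of past noise, so the law of the noise can in effect depend on the action, which is what the known lower bounds need. If we keep the noise process and let the learner toss a coin, this is no longer so. How much does the learner gain from each toss?

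There is reason to expect that an unlimited supply of tosses helps. Random inputs allow regression under nearly arbitrary noise (Granichin, 2004; d'Orsi et al., 2021). In the closest work, (Krishnamurthy et al., 2018) and (Kim et al., 2025) randomize actions to cancel a bounded shift common to all arms, and the former show that deterministic learners fail. These methods use fresh randomness for every observation. With only $N$ seeds, the noise can be designed to correlate with the actions of all of them at once.

In this paper we determine the whole trade-off. Section 2 fixes the model. Sections 3 and 4 construct an estimator for which the noise can mislead only one seed, however large $N$ is. Section 5 deduces that all but $\lceil\log_2\log_2T\rceil$ seeds can have regret $\widetilde O(n\sqrt T)$, without knowledge of $\epsilon$. Section 6 protects the remaining seeds by truncation, which gives expected regret

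$$\widetilde O\Big(n\sqrt T+n\,(T/N)^{\frac1{1+\epsilon}}\Big)$$

for every action set. Section 7 shows that the dependence on $T$ and $N$ is optimal.

## 2. Notation and Preliminaries

Let $B_1$ be the Euclidean unit ball of $\mathbb R^n$, let $\mathcal X\subseteq B_1$ be compact, and let $\mu\in B_1$ be unknown. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $l_t=\mu^\top x_t+\eta_t$. Its regret is $\mathrm{Reg}_T=\sum_{t\le T}\mu^\top(x_t-x^*)$, where $x^*$ minimizes $\mu^\top x$ over $\mathcal X$. With $\mathcal F_t=\sigma(\eta_1,\dots,\eta_t)$ and $\epsilon\in(0,1]$, we assume

$$\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[|\eta_t|^{1+\epsilon}\mid\mathcal F_{t-1}]\le1.\tag{1}$$

A moment bound $v>1$ reduces to this case on dividing the losses by $v^{1/(1+\epsilon)}$.

An *$N$-seed algorithm* is a list of $N$ deterministic algorithms, one of which is drawn uniformly and independently of the noise process. Thus $b$ random bits correspond to $N=2^b$. The law of the noise may be tailored to the entire list. We write

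$$R_N(T)=\inf_{N\text{-seed algorithms}}\ \sup_{\mu,\ (\eta_t)\text{ satisfying (1)}}\mathbb E[\mathrm{Reg}_T].$$

For $N=1$ this is the usual minimax regret of deterministic algorithms. For $N>1$ the independence assumption matters: if the noise law may depend on the action actually played, the lower bound of (Shao et al., 2018) applies to every learner.

Put $L=\lceil\log_2T\rceil$. The letters $c,C,C_1$ denote positive absolute constants. We assume $n,N\le T$. In upper bounds we also assume that $T$ exceeds an absolute constant, since otherwise $\mathrm{Reg}_T\le2T$ suffices. For a distribution $\pi$ on $\mathbb R^n$, let $\|a\|_\pi^2=\mathbb E_{u\sim\pi}(a^\top u)^2$. We use three standard facts.

- **(F1)** For $\varrho\le1$, the ball $B_1$ contains a $\varrho$-net of at most $(3/\varrho)^n$ points.
- **(F2)** A list of $M$ affine inequalities in $d$ real variables has at most $(M+1)^d$ patterns of truth values.
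- **(F3)** Every compact symmetric set $\mathcal U\subset\mathbb R^n$ carries a finitely supported symmetric distribution $\pi$ with $\max_{u\in\mathcal U}|a^\top u|\le\sqrt n\,\|a\|_\pi$ for all $a$ (Kiefer and Wolfowitz, 1960).

## 3. Peeling Estimators

Playing $x$ and then $x'$, and subtracting the losses, gives $\mu^\top(x-x')+\xi$, where $\xi$ is the difference of two noise terms. We call this a *query* of $x-x'$. Seeds that make their queries at the same times face the same values of $\xi$. This leads to the following estimation problem.

Fix an integer $m\le T$ and a finite family $\Pi$ of finitely supported symmetric distributions on $2B_1$. A *scheme* gives, for each seed $i$ and each $\pi\in\Pi$, a deterministic rule for choosing $Lm$ queries $u_t$ in the support of $\pi$. The answers are $y_t=\mu^\top u_t+\xi_t$. A *world* is a pair $w=(\mu,\xi)\in B_1\times\mathbb R^{Lm}$. It is *regular* if at least three quarters of the last $m$ entries of $\xi$ lie in $[-16,16]$.

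If the queries are fixed in advance, a few seeds are of little use.

**Proposition 1.** *Let $n=1$, and suppose that seed $i$ uses a fixed vector $u^i$ of queries in $[-1,1]$. For any estimators, there is a world with $\|\xi\|_\infty\le1$ in which at least half of the seeds err by at least $1/N$.*

*Proof.* For $\sigma\in\{\pm1\}^N$ take $\mu=\frac1N\sum_j\sigma_j$ and $\xi=-\frac1N\sum_j\sigma_ju^j$. Seed $i$ observes $\frac1N\sum_j\sigma_j(u^i-u^j)$, which does not depend on $\sigma_i$. Flipping $\sigma_i$ moves $\mu$ by $2/N$, so seed $i$ errs by at least $1/N$ for at least half of the vectors $\sigma$. Now average over $i$. □

The worlds in this proof form a hypercube, in which each seed confuses the endpoints of the edges in one direction. We will use adaptivity to destroy all cycles of such confusions.

Fix $\Delta\ge2/T$. A *chain of length $k$* consists of worlds $w_j=(\mu_j,\xi^j)$ for $0\le j\le k$, not necessarily distinct, and *links* $(i_j,\pi_j)$ for $1\le j\le k$, such that:

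1. the rule $(i_j,\pi_j)$ receives the same answers in $w_{j-1}$ and $w_j$;
2. the vector $a_j=\mu_{j-1}-\mu_j$ satisfies $\|a_j\|_{\pi_j}\ge\Delta$;
3. consecutive links have different seeds.

Seed $i$ *confuses* two worlds if they form a chain of length one with $i_1=i$. Let $W_0$ be the set of regular worlds. Let $W_{k+1}$ consist of those $w\in W_k$ for which at least two seeds each confuse $w$ with some member of $W_k$. Fix a $(1/T)$-net $\mathcal M$ of $B_1$ as in (F1).

> **Algorithm 1: Estimate by Peeling**
>
> **Input:** $i$, $\pi$, and the answers received.
>
> 1. Find the largest $k$ such that some world in $W_k$ produces these answers.
> 2. Return the first point of $\mathcal M$ within $1/T$ of the parameter of such a world. If no regular world produces the answers, return the first point of $\mathcal M$.

This is the peeling argument used to orient one-inclusion graphs, which were introduced by (Haussler et al., 1994).

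**Proposition 2.** *Suppose that, for some $K$, no chain of length $K$ consists of regular worlds. Then in every regular world there is at most one seed $i$ whose estimate satisfies $\|\widehat\mu_{i,\pi}-\mu\|_\pi>2\Delta$ for some $\pi\in\Pi$.*

*Proof.* From a world in $W_{k+1}$ we can move to a world in $W_k$ by a link that avoids any one prescribed seed. A world in $W_K$ would therefore start a regular chain of length $K$. Hence $W_K$ is empty and the algorithm is well defined.

Let the true world $w$ lie in $W_k\setminus W_{k+1}$. At most one seed confuses $w$ with a member of $W_k$. Take any other seed and any $\pi$. Since $w$ itself produces the answers, the world $(\mu',\xi')$ used by the algorithm belongs to $W_k$. It is not confused with $w$, so $\|\mu'-\mu\|_\pi<\Delta$. Rounding to $\mathcal M$ adds at most $2/T$. □

It remains to find a scheme without long regular chains.

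## 4. Fingerprints

Along a link of a chain, the noise changes by the query matrix of that link applied to $a_j$. If the links used independent random matrices, the noise would diffuse and cease to be regular after about $\Delta^{-2}$ links. The difficulty is that one seed appears in many links, and its contributions may cancel.

We therefore let each query matrix depend on a fingerprint of the earlier answers. At first, only adjacent links are known to use different matrices. Each stage will nearly double the distance at which links are told apart. Two earlier ideas are related. Interaction makes the key length of authentication codes independent of the message length (Gemmell and Naor, 1993; Naor et al., 2006). Also, random automorphisms of a rooted tree generate a free group (Bhattacharjee, 1995).

Set

$$q=T^L,\qquad\Delta=C_1L^2\sqrt{n/m},$$

where $C_1$ is sufficiently large, and assume $|\Pi|\le q^n$. If $\Delta>4$ there are no chains, so assume $\Delta\le4$. Define the integer $S$ by

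$$2^{23}\le2^S\Delta^2<2^{24}.\tag{2}$$

For large $C_1$ we have $2^S\le T/8$, and so $S\le L$. The first $(L-S)m$ queries are fixed arbitrarily. The others are divided into $S$ stages of $m$ queries. Define

$$h_s=\Big\lceil\Big(1+\frac6L\Big)\sum_{r<s}h_r\Big\rceil+30\,n2^s,\qquad g_0=1,\qquad g_s=2g_{s-1}-\Big\lfloor\frac{g_{s-1}}L\Big\rfloor.$$

The partial sums $H_s=h_1+\dots+h_s$ satisfy $H_s\le2(1+3/L)H_{s-1}+31n2^s$. Also $g_s\ge(2-1/L)^s$. Thus, for $s\le L$,

$$h_s\le31e^3ns2^s\le700\,nL2^s,\qquad 2^{s-1}\le g_s\le2^s.\tag{3}$$

> **Algorithm 2: Fingerprinted Queries**
>
> **Input:** seed $i$ and distribution $\pi$. Set the label $f_0=(i,\pi)$.
>
> **For** $s=1,\dots,S$:
>
> 1. Query the $m$ rows of the matrix $U(f_{s-1})$, and collect the answers in $y_s\in\mathbb R^m$.
> 2. If $s<S$, compute $\sigma_s=\lfloor G_sy_s\rfloor\bmod q$ entrywise and set $f_s=(f_{s-1},\sigma_s)$.

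The *tables of stage $s$* are the matrices $U(f_{s-1})\in\mathbb R^{m\times n}$, one for each of the finitely many labels, and the matrix $G_s\in[0,qT]^{h_s\times m}$. We find good tables stage by stage with the probabilistic method. All rows of the matrices $U(f_{s-1})$ are drawn independently, each from the distribution $\pi$ named in its label. The entries of $G_s$ are drawn independently and uniformly. Once chosen, the tables are fixed and public, so they cost no random bits.

An *$s$-chain* is defined like a chain, except that the answers need only agree through stage $s$. Its worlds need not be regular. This notion depends only on the tables of the first $s$ stages, and every $s$-chain is an $(s-1)$-chain.

Write $f_r^j$, $\sigma_r^j$ and $y_r^j$ for the values belonging to link $j$, and put $U_r^j=U(f_{r-1}^j)$. Links $j$ and $j+1$ share the world $w_j$, so for $r\le s$ an $s$-chain satisfies

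$$d_r^j:=y_r^j-y_r^1=\sum_{p<j}\big(U_r^{p+1}-U_r^p\big)\mu_p.\tag{4}$$

Round each $\mu_j$ to a point $\widetilde\mu_j$ of a fixed net of $B_1$ with radius $1/(qT^3)$ and at most $q^{2n}$ points. Define $\widetilde a_j$ and $\widetilde d_r^j$ from the rounded parameters. For lengths $k\le T/8+1$,

$$\|\widetilde a_j\|_{\pi_j}\ge\frac\Delta2,\qquad\big\|G_r(d_r^j-\widetilde d_r^j)\big\|_\infty\le qTm\cdot\frac{4(k-1)}{qT^3}\le\frac12.\tag{5}$$

The *type* of an $(s-1)$-chain of length $k$ is the list $(f_{s-1}^1,\dots,f_{s-1}^k;\widetilde\mu_0,\dots,\widetilde\mu_k)$. The next lemma says that a whole type can be described almost as cheaply as one label together with the parameters.

**Lemma 1.** *Let $s\le S$, and fix any tables for the stages before $s$. The number of types of $(s-1)$-chains of length at most $2^s+1$ is at most*

$$q^{-1}(q/8)^{h_s}\le2^{700nL^32^s}.$$

*Proof.* There are at most $q$ choices of $k$, at most $(N|\Pi|)^k\le q^{2nk}$ choices of links, and at most $q^{4nk}$ choices of rounded parameters. Fix these.

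Let $r<s$, and suppose that all labels $f_{r-1}^j$ are fixed as well. Then the vectors $\widetilde d_r^j$ are known, and each $d_r^j$ is a known linear function of $\mu_1,\dots,\mu_{k-1}$. There are $q^{h_r}$ choices of $\sigma_r^1$. If $\phi\in[0,1)^{h_r}$ is the fractional part of $G_ry_r^1$, then

$$\sigma_r^j\equiv\sigma_r^1+\lfloor\phi+G_rd_r^j\rfloor\pmod q.$$

By (5), each entry of $\phi+G_rd_r^j$ lies in a known half-open interval of length 2. Its integer part is therefore decided by two affine inequalities in $(\phi,\mu_1,\dots,\mu_{k-1})$. By (F2) and (3), the number of possible outcomes for all these integer parts is at most

$$(2kh_r+1)^{h_r+nk}\le T^{4(h_r+nk)}=q^{4(h_r+nk)/L}.$$

Multiply over $r<s\le L$ and use $k\le2^{s+1}$. The logarithm to base $q$ of the number of types is at most

$$\Big(1+\frac4L\Big)\sum_{r<s}h_r+22n2^s\le\Big(1-\frac1L\Big)h_s-1,$$

where the inequality holds for $L\ge6$. Since $q^{1-1/L}=q/T\le q/8$, the first bound follows. The second follows from (3) and $q\le2^{L^2}$. □

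**Lemma 2.** *The tables of stages $1,\dots,S-1$ can be chosen so that, for every $0\le s<S$, every $s$-chain satisfies $f_s^j\ne f_s^{j'}$ whenever $1\le|j-j'|\le g_s$.*

*Proof.* For $s=0$ this holds because consecutive links have different seeds. Assume it for $s-1$, put $g=g_{s-1}$, and draw the tables of stage $s$.

Labels that differ continue to differ. Passing to a subchain, it is therefore enough to show that $\sigma_s^1\ne\sigma_s^k$ in every $s$-chain of length $k$ with $g<k-1\le g_s$. Fix a type of an $(s-1)$-chain of such a length. The set of these types does not depend on the new tables. By (4),

$$\widetilde d:=\widetilde d_s^k=U_s^k\widetilde\mu_{k-1}-U_s^1\widetilde\mu_1+\sum_{j=2}^{k-1}U_s^j\widetilde a_j.$$

We first show that $\widetilde d$ is unlikely to be small. The set $I=\{k-g,\dots,g+1\}$ is contained in $\{2,\dots,k-1\}$, and

$$|I|=2g+2-k\ge\lfloor g/L\rfloor+1.$$

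Each link in $I$ is within distance $g$ of every other link, so its label $f_{s-1}^j$ occurs only once in the type. Condition on the matrices of the links outside $I$. The entries of $\widetilde d$ are then independent, and each is a constant plus a copy of

$$X=\sum_{j\in I}u_j^\top\widetilde a_j,\qquad u_j\sim\pi_j\text{ independent}.$$

The summands are symmetric and bounded by 4. By (5), $V=\mathbb EX^2\ge|I|\Delta^2/4$. Hence $\sqrt{V/2}\ge1/T$, and (2) and (3) give $\min(V,1)\ge c\,2^s\Delta^2/L$. Since $\mathbb EX^4\le3V^2+16V$, the Paley–Zygmund inequality and symmetry give, for every real $z$,

$$\mathbb P\big(|z+X|\ge1/T\big)\ge\tfrac12\,\mathbb P\big(X^2\ge V/2\big)\ge\min(V,1)/152.$$

After decreasing $c$, we obtain

$$\mathbb P\big(\|\widetilde d\|_\infty<1/T\big)\le\exp\big(-cm2^s\Delta^2/L\big)=\exp\big(-cC_1^2nL^32^s\big).\tag{6}$$

Next condition on all query matrices, and suppose that $\|\widetilde d\|_\infty\ge1/T$. If some $s$-chain of this type has $\sigma_s^1=\sigma_s^k$, then by (5) every entry of $G_s\widetilde d$ is within 2 of $q\mathbb Z$. Condition also on all columns of $G_s$ except one that multiplies an entry of $\widetilde d$ of largest magnitude. The entries of $G_s\widetilde d$ are now independent and uniform on intervals of length at least $q$. They are all within 2 of $q\mathbb Z$ with probability at most $(8/q)^{h_s}$.

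By Lemma 1, this last probability sums over the types to at most $1/q$. For large $C_1$, the bound (6) sums to at most $1/2$. Suitable tables therefore exist. □

The last stage turns distinct labels into large noise.

**Lemma 3.** *Given the tables of Lemma 2, the tables of stage $S$ can be chosen so that no chain of length $K=2^{S-2}$ consists of regular worlds.*

*Proof.* In a chain of length $K$, the noise of the last stage satisfies

$$\xi_S^K-\xi_S^0=\sum_{j=1}^KU_S^ja_j.$$

If $w_0$ and $w_K$ are regular, at least half of the entries of this vector lie in $[-32,32]$. At least half of the entries of $\sum_jU_S^j\widetilde a_j$ then lie in $[-33,33]$.

Fix a type of an $(S-1)$-chain of length $K$. Since $K\le g_{S-1}$, its labels are all distinct. The entries of $\sum_jU_S^j\widetilde a_j$ are thus independent. Each is a sum of independent centered variables bounded by 4, with total variance $V\ge K\Delta^2/4\ge2^{19}$. By the Berry–Esseen theorem, each lies in $[-33,33]$ with probability at most

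$$\frac{66}{\sqrt{2\pi V}}+\frac8{\sqrt V}\le\frac1{16}.$$

The probability that at least half of them do is at most $2^m16^{-m/2}=2^{-m}$. By Lemma 1 and (2), the binary logarithm of the number of types is at most $700\cdot2^{24}m/(C_1^2L)$, which is less than $m$ for large $C_1$. A union bound finishes the proof. □

For this scheme the confusion relations are $\sigma$-compact. Finite unions, finite intersections and projections preserve $\sigma$-compactness, so Algorithm 1 is Borel measurable. Proposition 2 and Lemma 3 now give our main estimation result.

**Theorem 1.** *Let $m\le T$ and $|\Pi|\le T^{nL}$. There are deterministic rules, making $Lm$ queries and returning estimates in $\mathcal M$, with the following property. In every regular world, all seeds $i$ but at most one satisfy*

$$\|\widehat\mu_{i,\pi}-\mu\|_\pi\le2C_1L^2\sqrt{n/m}\qquad\text{for all }\pi\in\Pi.$$

The exception cannot be removed. Let $u_t$ be the queries of the rule $(i,\pi)$ when all its answers are zero. The regular worlds $\pm\big(\mu,(-\mu^\top u_t)_t\big)$ both produce these answers, so the rule errs by at least $\|\mu\|_\pi$ in one of them. Hence, for every accuracy in $[2\Delta,\max_{\mu\in B_1}\|\mu\|_\pi)$, the minimax failure probability with $N$ seeds is exactly $1/N$. In particular, a single coin toss gives the parametric rate, up to logarithms, with probability $1/2$.

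## 5. Elimination

We insert this estimator into phased elimination with optimal designs (Lattimore and Szepesvári, 2020, Chapter 22). The phase lengths follow the minimax grid for batched bandits (Perchet et al., 2016). Assume $n^2L^5\le T$, since otherwise the regret bound below is trivial. Let

$$J=\lceil\log_2L\rceil,\qquad\beta=\Big(\frac T{n^2L^5}\Big)^{\frac1{2-2^{-J}}},\qquad m_j=\big\lceil n^2L^4\beta^{2-2^{1-j}}\big\rceil,\qquad\Delta_j=C_1L^2\sqrt{n/m_j}.$$

> **Algorithm 3: Seeded Elimination**
>
> **Input:** seed $i$. Set $\mathcal X_1=\mathcal X$, and stop whenever the horizon is reached.
>
> **For** $j=1,\dots,J$:
>
> 1. Let $\pi$ be a fixed distribution satisfying (F3) for $\mathcal X_j-\mathcal X_j$.
> 2. Run the rule $(i,\pi)$ of Theorem 1 with $m=m_j$, making each query with two actions of $\mathcal X_j$. Call the estimate $\widehat\mu_j$.
> 3. Set $\mathcal X_{j+1}=\{x\in\mathcal X_j:\widehat\mu_j^\top(x-x')\le2\sqrt n\,\Delta_j\text{ for all }x'\in\mathcal X_j\}$.
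>
> Play a fixed action of $\mathcal X_{J+1}$ in the remaining rounds.

Here $\Pi$ consists of the distributions produced by all sequences of fewer than $J$ estimates in $\mathcal M$. Thus $|\Pi|\le(3T)^{nJ}\le T^{nL}$, as required.

Different seeds may have different active sets, but they share the same schedule. Each phase therefore has a single world, common to all seeds. Call a noise sequence *regular* if the world of every completed phase is regular.

**Theorem 2.** *For every $\mu\in B_1$ and every regular noise sequence, all but at most $J$ seeds of Algorithm 3 have regret at most*

$$R^*:=CJL^{5/2}\,n\sqrt T.$$

*If $\mathbb E[|\eta_t|\mid\mathcal F_{t-1}]\le1$ for all $t$, the noise is regular with probability at least $1-1/T$.*

*Proof.* Discard the exceptional seed of each phase, and consider any remaining seed. By Theorem 1 and (F3),

$$|(\widehat\mu_j-\mu)^\top(x-x')|\le2\sqrt n\,\Delta_j\qquad\text{for all }x,x'\in\mathcal X_j.$$

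So $x^*$ is never eliminated, and every action in $\mathcal X_{j+1}$ has regret at most $4\sqrt n\,\Delta_j\le4C_1\beta^{-1+2^{-j}}$.

Treat the remaining rounds as phase $J+1$. Since $Lm_{J+1}\ge T$, each phase $j+1$ has at most $4n^2L^5\beta^{2-2^{-j}}$ rounds. Every phase, including the first, therefore costs at most $16C_1n^2L^5\beta$. The exponent defining $\beta$ is at most $\frac12+\frac1L$, so $\beta\le2\sqrt{T/(n^2L^5)}$. Summing over the phases proves the first claim.

For the second claim, Markov's inequality shows that the noise of each query exceeds 16 in magnitude with conditional probability at most $1/8$. By the Azuma–Hoeffding inequality, phase $j$ is irregular with probability at most $e^{-m_j/32}$. Finally, $Je^{-L^4/32}\le1/T$. □

Algorithm 3 thus has regret $\widetilde O(n\sqrt T)$ with probability at least $1-(J+1)/N$. It needs neither the value of $\epsilon$ nor centered noise. An exceptional seed may, however, suffer linear regret, which contributes about $T/N$ to the expectation.

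## 6. Truncation

We use (1) to limit this damage. The learner first spends $T/N$ rounds building a fallback, and then compares its performance with that fallback. The comparison uses truncated losses, as in (Bubeck et al., 2013) and (Medina and Yang, 2016). Let

$$T_0=\lceil T/N\rceil,\qquad\alpha=T_0^{\frac1{1+\epsilon}},\qquad\widehat l_t=l_t\mathbb 1_{|l_t|\le\alpha},\qquad\Gamma=22N\alpha L.$$

> **Algorithm 4: Elimination with a Fallback**
>
> 1. For $T_0$ rounds, run a deterministic algorithm whose worst-case expected regret is at most $R_1(T_0)+1$. Set $\widehat b=\frac1{T_0}\sum_{t\le T_0}\widehat l_t$.
> 2. Run Algorithm 3 with seed $i$. Interrupt it after the first round $t$ with $\sum_{T_0<s\le t}(\widehat l_s-\widehat b)>R^*+\Gamma$.
> 3. After an interruption, repeat $x_1,\dots,x_{T_0}$ cyclically until round $T$.

**Lemma 4.** *For each seed, with probability at least $1-2/T$, every interval $I\subseteq\{1,\dots,T\}$ satisfies*

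$$\Big|\sum_{t\in I}(\widehat l_t-\mu^\top x_t)\Big|\le\alpha\Big(\frac{8|I|}{T_0}+3L\Big).$$

*Proof.* For a fixed seed, $x_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[|l_t|^{1+\epsilon}\mid\mathcal F_{t-1}]\le4$. So $\widehat l_t$ has conditional bias at most $4\alpha^{-\epsilon}$ and conditional second moment at most $4\alpha^{1-\epsilon}$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\mathbb E\big[e^{\pm(\widehat l_t-\mu^\top x_t)/\alpha}\mid\mathcal F_{t-1}\big]\le e^{8/T_0}.$$

By Markov's inequality, the bound fails for a given interval and sign with probability at most $e^{-3L}\le T^{-3}$. There are at most $T^2$ intervals. □

**Theorem 3.** *For every compact $\mathcal X\subseteq B_1$ and every $N\le T$,*

$$R_N(T)\le CJ\Big(L^{5/2}n\sqrt T+R_1\big(\lceil T/N\rceil\big)+L\,(T/N)^{\frac1{1+\epsilon}}\Big).$$

*Proof.* Let $b=\frac1{T_0}\sum_{t\le T_0}\mu^\top x_t$, and let $D=T_0(b-\mu^\top x^*)\ge0$ be the regret of step 1. It does not depend on the seed. Call a seed *bad* if step 2, run without interruption, would have regret above $R^*$.

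With probability at least $1-3/T$, the noise seen by step 2 is regular and the conclusion of Lemma 4 holds for the drawn seed. Work on this event. Then $|\widehat b-b|\le11\alpha L/T_0$. Since $T\le NT_0$, the statistic in step 2 always differs from $\sum_{T_0<s\le t}(\mu^\top x_s-b)$ by at most $\Gamma$.

For a seed that is not bad, the latter sum is at most $R^*$, because $b\ge\mu^\top x^*$. This seed is never interrupted, and its total regret is at most $D+R^*$.

For a bad seed, the same sum is at most $R^*+2\Gamma$ before the last round of step 2. That step therefore costs at most $R^*+2\Gamma+ND+2$. Step 3 consists of at most $N$ cycles and costs at most $ND$. In both cases,

$$\mathrm{Reg}_T\le D+R^*+\mathbb 1_{\text{bad}}\,(2\Gamma+2ND+2).$$

Given any regular noise sequence, the drawn seed is bad with probability at most $J/N$, by Theorem 2 and independence. The excluded event contributes at most 6 to the expectation. Hence

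$$\mathbb E[\mathrm{Reg}_T]\le R^*+(2J+1)\,\mathbb E[D]+44J\alpha L+2J+6,$$

and $\mathbb E[D]\le R_1(T_0)+1$. □

The TOFU algorithm of (Shao et al., 2018) is deterministic. Their Theorem 3 requires only a bounded conditional $(1+\epsilon)$-th moment of the losses. With failure probability $1/T_0$, it gives

$$R_1(T_0)\le Cn\,T_0^{\frac1{1+\epsilon}}\log(2nT_0).\tag{7}$$

Any better deterministic bound, for all action sets or for a particular one, can be substituted into Theorem 3.

## 7. Lower Bound

Aiming the usual lower bound at one seed gives only $T^{\frac1{1+\epsilon}}/N$. We obtain more by aiming at a seed that explores little, since a larger gap can be hidden from such a seed. The rare large outcomes below follow the construction of (Bubeck et al., 2013).

**Theorem 4.** *Let $\mathcal X=B_1$, $n\ge2$ and $N\le T$. Then*

$$R_N(T)\ge\frac1{192}(T/N)^{\frac1{1+\epsilon}}.$$

*Proof.* Put $p=N/T$, $A=p^{-1/(1+\epsilon)}$ and $\gamma=pA/4\le1/4$. For $z\in[-1,1]$, let $Q_z$ put mass $\frac p2(1\pm\frac z2)$ on $\pm A/2$ and the remaining mass on 0. This distribution has mean $\gamma z$ and $L^{1+\epsilon}$ norm $1/2$. Moreover,

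$$\mathrm{KL}(Q_0\|Q_z)=-\frac p2\ln\Big(1-\frac{z^2}4\Big)\le\frac{pz^2}6.$$

In the first instance, $\mu=-\gamma e_1$ and the noise is i.i.d. with law $Q_0$. If the algorithm has expected regret above $A/4$ here, we are done. Otherwise some seed $i$ has expected regret at most $A/4$. An action $x$ costs $\gamma(1-e_1^\top x)\ge\gamma(e_2^\top x)^2/2$. Writing $z_t=e_2^\top x_t$ for the actions of seed $i$, we get $\mathbb E\sum_tz_t^2\le2/p$.

In the second instance, $\mu'=\mu+\gamma e_2$. The noise process simulates seed $i$, whose action is a function of past noise. It draws $\zeta_t\sim Q_{z_t}$ and sets $\eta_t=\zeta_t-\gamma z_t$. This process satisfies (1) and is independent of the seed actually drawn.

In the second instance, seed $i$ observes $\mu^\top x_t+\zeta_t$. By the chain rule, the divergence between its two laws of observations is at most $\frac p6\cdot\frac2p=\frac13$. By Pinsker's inequality, their total variation distance is below $1/2$.

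For every $x\in B_1$, the regrets of $x$ in the two instances add up to

$$\gamma\big(1+\sqrt2-2e_1^\top x+e_2^\top x\big)\ge\gamma\big(1+\sqrt2-\sqrt5\big)>\gamma/6.$$

Every sequence of actions thus has regret at least $T\gamma/12=NA/48$ in one of the instances. It follows that, in one instance, seed $i$ suffers this regret with probability at least $1/4$. This seed is drawn with probability $1/N$, so the expected regret is at least $A/192$. □

For the unit ball with $n\le\sqrt T$, independent standard Gaussian noise forces expected regret at least $n\sqrt T/(16\sqrt3)$ on every algorithm (Lattimore and Szepesvári, 2020, Theorem 24.2). This noise satisfies (1). Combining this fact with Theorems 3 and 4 and with (7) gives the trade-off.

**Corollary 1.** *For $\mathcal X=B_1$, $2\le n\le\sqrt T$ and $1\le N\le T$,*

$$c\Big(n\sqrt T+(T/N)^{\frac1{1+\epsilon}}\Big)\le R_N(T)\le\widetilde O\Big(n\sqrt T+n\,(T/N)^{\frac1{1+\epsilon}}\Big).$$

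*The upper bound holds for every compact $\mathcal X\subseteq B_1$. In particular, $\lceil\frac{1-\epsilon}2\log_2T\rceil$ random bits suffice for expected regret $\widetilde O(n\sqrt T)$. On the ball in fixed dimension, $\frac{1-\epsilon}2\log_2T-O(\log\log T)$ bits are necessary.*

## 8. Conclusion

When the noise process is independent of the learner's coins, the rate $T^{\frac1{1+\epsilon}}$ is the deterministic end of a trade-off, and $N$ seeds replace $T$ by $T/N$ in it. The reason is that adaptive queries allow the noise to mislead only one seed in each estimation task.

Three questions remain open. Our tables are obtained nonconstructively and we have no efficient implementation of peeling, so the results are information-theoretic. The two sides of Corollary 1 differ by a factor of $n$ in the heavy-tail term. Finally, although one exceptional seed is optimal in Theorem 1, we do not know whether the $\lceil\log_2\log_2T\rceil$ exceptions of Theorem 2 can be reduced to a constant.
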